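\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EX}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Id}{\mathbb{I}}
\DeclareMathOperator{\Tr}{Tr}

\title{Timing Qubits through Queues: A Phase Transition in the Cost of Weak Decoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the classical capacity of a queue whose packets decohere while they wait. The sender chooses the arrival times, may encode information in them and may entangle its packets, but has no feedback. Service is FIFO, with i.i.d.\ service times of unit mean, finite variance $\sigma^2$ and finite differential entropy. Each $d$-level packet undergoes Markovian noise, other than pure dephasing, at rate $\kappa$. We show that, as $\kappa\to0$, the capacity has a phase transition at a finite packet size $\theta$. If $\log d>\theta$, the capacity is $\log d-(1+o(1))\sigma\sqrt{\gamma(\log d-\theta)\kappa\log(1/\kappa)}$, where $\gamma$ is a single-letter function of the jump operators. If $\log d<\theta$, the capacity stays above $\log d$, and decoherence costs only $\Theta(\kappa\log(1/\kappa))$. The threshold $\theta$ is the heavy-traffic slope of the timing capacity of the queue. It is one nat for exponential service, where the transition separates qubits from qutrits. For exponential service and unital qubit noise, we also find the exact constant below the threshold. For general noise, the converses use a recent additivity theorem for low-noise channels.
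\end{abstract}

\section{Introduction}

A qubit that is waiting for a gate, a detector or a link keeps interacting with its environment. Chatterjee, Jagannathan and Mandayam \cite{CJM} modelled this by a single server queue in which the noise on a qubit grows with its waiting time. They asked whether a server that handles $\mu$ qubits per second can deliver close to $\mu$ bits per second. For Poisson arrivals that carry no information, they found that in general it cannot. A heavily loaded queue destroys its contents, so the best arrival rate is a `sweet spot' below $\mu$.

This answer concerns one way of feeding the queue. A sender that prepares the qubits also decides when to release them, and this freedom has two uses. Evenly spaced arrivals keep the queue short. Irregular arrivals carry information of their own \cite{AV}. The two uses appear to conflict, and the fundamental limit of the system depends on how well they can be reconciled.

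In this paper we study that limit when the coherence time is much longer than the service time, which is the regime that motivates \cite{CJM}. The answer depends sharply on the size of a packet. Small packets are best sent with the server idle for a fixed fraction of the time, and decoherence then costs little. Large packets drive the queue into heavy traffic, and the cost obeys a square-root law. In the second case the conflict disappears to leading order: one schedule has the delay of periodic arrivals and also carries all the available timing information.

\subsection{Related Literature}

Capacities of quantum queue-channels were obtained for erasure and depolarizing noise in \cite{MJC}, and for further qubit noise models in \cite{S1,S2}. In these works the arrival process is given and does not depend on the message. For classical channels with queue-length dependent errors, deterministic arrivals are best among renewal processes in several settings \cite{CSV,SCV}. Timing carries no information there either.

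Anantharam and Verd\'u \cite{AV} introduced the timing capacity $C_T(\lambda)$ of a queue at output rate $\lambda$. For $\mu=1$, they showed that $C_T(\lambda)\ge\lambda\log(1/\lambda)$, with equality for exponential service. They also showed that a queue whose packets each carry $C_0$ nats has capacity $\sup_\lambda[C_T(\lambda)+\lambda C_0]$. This is our problem at $\kappa=0$, where delay is free. Upper bounds for other service laws are studied in \cite{AV,AT,ST}. We know of no earlier capacity result that combines timing information with waiting time dependent errors.

On the quantum side, we use the recent theorem that the Holevo information is additive near the identity channel \cite{LN}. Our delay converse averages over time shifts, in the spirit of the classical result that regular arrivals minimize mean delay \cite{Hajek}. One step in Lemma~\ref{lem:touch} is a one-sided form of the Wasserstein continuity of entropy \cite{PW}.

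\subsection{Contributions}

Let $L=\log d$, and let $C(\kappa)$ be the capacity without feedback at decoherence rate $\kappa$. Consider any FIFO server whose i.i.d.\ service times have unit mean, finite variance $\sigma^2$ and finite differential entropy, and any Lindblad noise on $\mathbb C^d$ other than pure dephasing. We prove that there is a finite $\theta$, depending only on the service law, such that as $\kappa\to0$,
\[
C(0)-C(\kappa)=\begin{cases}
\Theta\big(\kappa\log(1/\kappa)\big), & L<\theta,\\[2pt]
(1+o(1))\,\sigma\sqrt{\gamma\,(L-\theta)\,\kappa\log(1/\kappa)}, & L>\theta.
\end{cases}
\]
Here $C(0)>L$ in the first case and $C(0)=L$ in the second (Theorems~\ref{thm:large} and~\ref{thm:small}). The converses allow every arrival schedule and every entangled encoding. The achieving codes use product states.

For exponential service and unital qubit noise, we find the constant in the first case as well (Theorem~\ref{thm:qubit}). Erasures enlarge the output space and need a separate argument. For them, when $L>\theta$, we determine the coefficient of $\sqrt\kappa$ up to an additive absolute constant (Theorem~\ref{thm:erasure}).

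We identify $\theta$ as $\lim_{\lambda\uparrow1}C_T(\lambda)/(1-\lambda)$. We have a closed form for it only when the service time is exponential, or a constant plus an exponential.

\section{System Model}\label{sec:model}

Information is measured in nats. We write $H$ for Shannon or von Neumann entropy, and $h$ for differential entropy. The letter $K$ denotes constants that may change from line to line. They never depend on $\kappa$, on the number of packets or on the code.

\subsection{Queuing Discipline}

The queue is FIFO and initially empty. Service times $S_j$ are i.i.d., with mean $1$, variance $\sigma^2<\infty$, and a density with $h(S)>-\infty$. An \emph{input} is a random schedule $0\le A_1\le\dots\le A_n$, independent of the service times, with $\EX A_n<\infty$. The departure times are
\[
D_0=0,\qquad D_j=\max(D_{j-1},A_j)+S_j .
\]
Packet $j$ spends time $W_j=D_j-A_j$ in the system, of which $Q_j=W_j-S_j$ precedes its service. We write $Y_j=D_j-D_{j-1}$. The total idle time is $U=\sum_j(Y_j-S_j)$, so $\EX D_n=n+\EX U$.

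\subsection{Error Model}

Each packet is a $d$-level system, $d\ge2$. Given the waiting times, the packets pass through $\bigotimes_j\N_{\kappa W_j}$, where $\N_t=e^{t\mathcal G}$ and
\[
\mathcal G(\rho)=-i[H_0,\rho]+\sum_k\Big(F_k\rho F_k^\dagger-\tfrac12\{F_k^\dagger F_k,\rho\}\Big).
\]
For a pure state $\phi$, let $v(\phi)=\sum_k\big(\Tr\phi F_k^\dagger F_k-|\Tr\phi F_k|^2\big)$. Define
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{\sum_xp_xv(\phi_x):\ \sum_xp_x\phi_x=\Id/d\Big\},
\end{equation}
the minimum being over finite ensembles of pure states. For example, $\gamma=1-1/d$ for the depolarizing noise $\N_t(\rho)=e^{-t}\rho+(1-e^{-t})\Id/d$. For qubit amplitude damping, $v$ is the square of the excited population, so $\gamma=1/4$.

We exclude \emph{pure dephasing}, by which we mean that the $F_k$ are diagonal in a common orthonormal basis. This ensures $\gamma>0$. Indeed, if $\gamma=0$, then $\Id$ is a sum of positive operators supported on the joint eigenspaces of the $F_k$. These spaces are linearly independent, so the operators are mutually orthogonal projections.

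Let $\chi$ denote Holevo information. We use the following result \cite[Thm.~1.1(ii)]{LN}: for each $d$ there is a diamond-norm neighbourhood of the identity on $\mathbb C^d$ in which every channel $\N$ satisfies
\begin{equation}\label{eq:add}
\chi(\N\otimes\N')=\chi(\N)+\chi(\N')\quad\text{for every channel }\N'.
\end{equation}
Only our converses need it. For depolarizing noise, and for unital or amplitude damping noise acting independently on each qubit of a packet, \eqref{eq:add} already follows from \cite{King1,King2,TZBW}.

Let $r_\kappa(w)$ be the Holevo quantity of a fixed ensemble attaining \eqref{eq:gamma}, after the channel $\N_{\kappa w}$. Thus $r_0\equiv L$. Let $\bar\omega_t$ be the average output of an ensemble attaining $\chi(\N_t)$, and put
\[
\ell(t)=L-\chi(\N_t),\qquad \Lambda_t=\log(d\,\bar\omega_t),\qquad \psi(t)=t\log(1+1/t).
\]
The function $\psi$ is increasing, concave and bounded.

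\begin{lemma}\label{lem:noise}
\begin{itemize}
\item[(i)] $L-r_\kappa(w)\le\gamma\psi(\kappa w)+K\kappa w$ for all $w\ge0$.
\item[(ii)] As $t\to0$, $\ell(t)=(\gamma+o(1))t\log(1/t)$ and $\|\Lambda_t\|^2=o(t\log(1/t))$.
\item[(iii)] There is $t_*>0$ with the following property. If $\omega$ is an output of $\bigotimes_j\N_{s_j}$ with marginals $\omega_j$, and $0\le t_j\le\min(s_j,t_*)$, then
\begin{equation}\label{eq:radius}
H(\omega)\ge\sum_j\big[\ell(t_j)-\Tr\omega_j\Lambda_{t_j}\big].
\end{equation}
\end{itemize}
\end{lemma}
\begin{IEEEproof}
By first-order perturbation theory, the largest eigenvalue of $\N_t(\phi)$ is $1-tv(\phi)+O(t^2)$. Hence $H(\N_t(\phi))=v(\phi)t\log(1/t)+O(t)$, uniformly in $\phi$. Also $H(\N_t(\Id/d))=L-O(t^2)$. This gives (i) for small $\kappa w$, and enlarging $K$ covers the rest.

For an optimal ensemble of pure states,
\[
\ell(t)=[L-H(\bar\omega_t)]+t\log(1/t)\sum_xp_xv(\phi_x)+O(t).
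\]
By (i), $\ell(t)\le\gamma t\log(1/t)+O(t)$. So $\bar\omega_t$, and with it the average input, tends to $\Id/d$. By compactness, $\sum_xp_xv(\phi_x)\ge\gamma-o(1)$. This gives the expansion of $\ell$, and also $L-H(\bar\omega_t)=o(t\log(1/t))$. Pinsker's inequality completes (ii).

By the semigroup property, $\omega$ is also an output of $\bigotimes_j\N_{t_j}$. By \eqref{eq:add}, a product of optimal ensembles is optimal for this channel. Every output is therefore within relative entropy $\sum_j\chi(\N_{t_j})$ of $\bigotimes_j\bar\omega_{t_j}$ \cite{SW}. Rearranging gives \eqref{eq:radius}.
\end{IEEEproof}

Since $\Tr\Lambda_t\le0$, Pinsker's inequality also gives, for small $t$, every state $\omega$ on $\mathbb C^d$ and every $\zeta>0$,
\begin{equation}\label{eq:pinsker}
\Tr\omega\Lambda_t\le\|\omega-\Id/d\|_1\|\Lambda_t\|\le\zeta\,[L-H(\omega)]+\|\Lambda_t\|^2/(2\zeta).
\end{equation}

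\section{Capacity of the Queue-channel with Timing}

\subsection{Definitions}

\begin{definition}
A code maps a uniform message $M\in\mathcal M$ to a schedule $A^n$ and a state of $n$ packets. The receiver observes $D^n$ and measures the output packets $B^n$ jointly. It is not told the arrival times. The rate of the code is $\log|\mathcal M|/\EX D_n$.
\end{definition}

\begin{definition}
The capacity $C(\kappa)$ is the supremum of the rates attained by sequences of codes with $n\to\infty$ and vanishing average error probability.
\end{definition}

\begin{definition}
The \emph{critical packet size} $\theta$ is the infimum of all $c>0$ such that $I(A^n;D^n)\le c\,\EX U+o(n)$, uniformly over inputs.
\end{definition}

By Fano's inequality and the Holevo bound, the rate of a reliable code is at most
\begin{equation}\label{eq:fano}
\frac{I(A^n;D^n)+I(M;B^n|D^n)}{\EX D_n}+o(1).
\end{equation}
By the chain rule and the maximum entropy property of the exponential law,
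\begin{equation}\label{eq:basic}
I(A^n;D^n)=h(Y^n)-nh(S)\le n\big[\log(e\,\EX D_n/n)-h(S)\big].
\end{equation}
For a bounded function $r\ge0$, put $J_r=I(A^n;D^n)+\sum_j\EX r(W_j)$. We use two simple facts repeatedly. First, by \eqref{eq:basic}, if $J_r\ge c\,\EX D_n$ for a fixed $c>0$, then $\EX D_n=O(n)$. Second, conditioning on a discrete function $G$ of the input lowers $J_r$ by at most $H(G)$ on average.

\subsection{A Coding Theorem}

\begin{proposition}\label{prop:cap}
$C(\kappa)\ge\limsup_n\sup_{A^n}J_{r_\kappa}/\EX D_n$, with equality when $\kappa=0$. Moreover, $C(\kappa)\le C(0)$. If $L\ge\theta$ then $C(0)=L$, and otherwise $C(0)>L$.
\end{proposition}

The proof rests on two lemmas that we need again later. A \emph{block} is an input $A^k$ together with a duration $\tau>k$ such that $A_k\le\tau$. Let $I_0=I(A^k;D^k)$. A \emph{frame} is an interval of length $T$ in which $m<T$ packets arrive. It ends with consecutive independent copies of a block, and its other packets, if any, arrive at its start. A copy of the block is \emph{clean} if all earlier packets have left when it begins.

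\begin{lemma}\label{lem:code}
Send i.i.d.\ frames, and let $g$ be the mean number of clean blocks per frame in steady state. Then timing alone supports every rate below $gI_0/T$, and
\[
C(\kappa)\ge\frac1T\Big[gI_0+\sum_{j=1}^m\EX r_\kappa(W_j)\Big],
\]
where the sum is over a frame in steady state.
\end{lemma}
\begin{IEEEproof}
The queue is stable and couples with its stationary version \cite{Loynes}, so the ergodic theorem applies. Draw timing codewords of $N$ frames independently. Each has $\EX D_n\le NT+O(1)$, as one sees by postponing all arrivals to the ends of their frames.

The departure times show which blocks are clean. Score a codeword by the product, over clean blocks, of the likelihood ratio $p(d^k|a^k)/p(d^k)$ of an initially empty queue. An unsent codeword has mean score at most $1$. Whether a block is clean is independent of its own arrivals and service times, so the sent codeword has log-score $N(gI_0+o(1))$ in probability. Threshold decoding and Markov's inequality prove the first claim.

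Having decoded the schedule, the receiver knows $W^n$. Encode a second, independent message in the packets, using i.i.d.\ symbols from the ensemble defining $r_\kappa$. Given $W^n$, this is a product classical-quantum channel, and the law of the codebook does not depend on $W^n$. The random coding bound of \cite{HN} and the ergodic theorem give the second term.
\end{IEEEproof}

\begin{lemma}\label{lem:block}
Fix $r$ and $c,\alpha,\epsilon>0$. Suppose that for infinitely many $k$, some input of length $k$ has $J_r-c\,\EX D_k\ge\alpha k$. Then there is a block with $J_r\ge c(\tau+\EX R)$, where $R=(D_k-\tau)^+$. When its copies are sent back to back into an empty queue, each is clean with probability at least $1-\epsilon$.
\end{lemma}
\begin{IEEEproof}
The integer $\lceil\EX[D_k|A^k]\rceil$ has mean $O(k)$, hence entropy $O(\log k)$. Condition on a value $t$ of it for which $J_r-ct\ge\alpha k-O(\log k)$, and set $\tau=t+k^{3/4}$. The time $D_k$ is $1$-Lipschitz in each $S_j$, so the Efron--Stein inequality gives $\mathrm{Var}(D_k|A^k)\le k\sigma^2$. Thus $\PR(R>0)\le\sigma^2k^{-1/2}$ and $\EX R\le\sigma^2k^{1/4}$. The first claim follows for large $k$.

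Let $y=\tau-k\ge k^{3/4}$. Number the blocks preceding a given block as $1,2,\dots$, going backwards. Let $\Sigma_i$ be the total service time of block $i$, and let $R_i$ be the value of $R$ that it would have if it were clean. If the given block is not clean, then $R_{i+1}+\sum_{j\le i}(\Sigma_j-k)>iy$ for some $i\ge0$. Now
\[
\sum_{i\ge0}\PR(R>iy/2)\le\PR(R>0)+\frac{2\EX R}{y},\qquad
\PR\Big(\sup_{i\ge1}\frac1i\sum_{j\le i}(\Sigma_j-k)>\frac y2\Big)\le\frac{4k\sigma^2}{y^2}.
\]
The second bound is the maximal inequality for reverse martingales. The total is at most $7\sigma^2k^{-1/2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:cap}]
Take $c>0$ below the limit superior. Apply Lemma~\ref{lem:block}, and then Lemma~\ref{lem:code} with one block per frame. Counting only clean blocks gives $C(\kappa)\ge(1-\epsilon)c$. Both upper bounds follow from \eqref{eq:fano} and $I(M;B^n|D^n)\le nL$.

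Sending all packets at time $0$ shows that $C(0)\ge L$. If $L\ge\theta$, then $J_L\le c\,\EX D_n+o(n)$ for each $c>L$, so $C(0)=L$. If $L<\theta$, then for some $\alpha>0$ there are arbitrarily long inputs with $J_L-L\,\EX D_n=I(A^n;D^n)-L\,\EX U\ge\alpha n$. They have $\EX D_n=O(n)$, so $C(0)>L$.
\end{IEEEproof}

\subsection{Remarks}

One unit of server time is worth $L$ nats when it is spent on packets, and at most $\theta$ nats when it is left idle for timing. This explains the dichotomy at $\kappa=0$, which is implicit in \cite{AV}. It says nothing about how much delay is needed to collect the timing information. That question decides the cost of decoherence.

\section{Timing Information in Heavy Traffic}

A sender without feedback cannot keep the queue nearly empty unless it pays in idle time. The next lemma makes this precise on every time scale.

\begin{lemma}\label{lem:touch}
Split the packets into $\lfloor n/k\rfloor$ consecutive groups of $k$, ignoring any remainder. Let $Q_i^*$ be the least $Q_j$ in group $i$. There is a constant $K_0$, depending only on the service law, such that for every input and every $k$,
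\[
\sum_i\EX e^{-Q_i^*/\sqrt k}\le K_0\Big[\frac{\EX U}{\sqrt k}+\log(2+2\EX D_n)\Big].
\]
\end{lemma}
\begin{IEEEproof}
The proof tracks a smoothed entropy of the departure time. Idling lowers it by a limited amount, and random service raises it whenever the queue was nearly empty.

Let $s=\sqrt k$, and let $\xi$ be an independent exponential variable of mean $s$. For integrable $Z$, put $\Phi(Z)=h(Z-\xi)$. Maximum entropy gives $0\le\Phi(Z)-\Phi(0)\le\log(2+2\EX|Z|/s)$. The density of $Z-\xi$ is
\[
f_Z(y)=s^{-1}\EX\big[e^{(y-Z)/s}\mathbf 1(Z\ge y)\big],
\]
so $e^{-y/s}f_Z(y)$ is nonincreasing. If $Z'\ge Z$, it follows from Gibbs' inequality that
\begin{equation}\label{eq:push}
\Phi(Z)\le-\EX\log f_{Z'}(Z-\xi)\le\Phi(Z')+\EX[Z'-Z]/s.
\end{equation}

Next, suppose that $Z\ge z$ for a constant $z$. Let $\Sigma,\Sigma'$ be sums of $k$ service times, independent of each other and of $Z$. Relative entropy dominates $\int(\sqrt p-\sqrt q)^2$, and the mean minimizes mean squared distance. Hence
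\[
\Phi(Z+\Sigma)-\Phi(Z)=I(\Sigma;Z-\xi+\Sigma)\ge\frac12\EX\int\Big(\sqrt{f_Z(y)}-\sqrt{f_Z(y-|\Sigma-\Sigma'|)}\Big)^2dy .
\]
On $y\le z$, the density $f_Z$ is proportional to $e^{y/s}$ and has mass $\EX e^{-(Z-z)/s}$. Restricting the integral to this region gives
\begin{equation}\label{eq:gain}
\Phi(Z+\Sigma)-\Phi(Z)\ge c_k\,\EX e^{-(Z-z)/s},\qquad c_k=\tfrac12\EX\big(1-e^{-|\Sigma-\Sigma'|/(2s)}\big)^2 .
\end{equation}
Each $c_k$ is positive, and $c_k$ has a positive limit by the central limit theorem. So $\inf_kc_k>0$.

Let $\Sigma_i$ and $U_i$ be the service and idle times of group $i$. Let $z_i$ be the maximum of $A_j+S_j+\dots+S_{ik}$ over $j$ in that group. The queue recursion gives
\[
D_{ik}=D_{(i-1)k}+\Sigma_i+U_i=\max(D_{(i-1)k}+\Sigma_i,\,z_i)=z_i+Q_i^* .
\]
Condition on $A^n$ and on all service times in the odd groups. For odd $i$, both $\Sigma_i$ and $z_i$ are then constants. By \eqref{eq:push}, $\Phi(D_{ik})\ge\Phi(D_{(i-1)k}+\Sigma_i)-\EX U_i/s$ for every $i$. Adding $\Sigma_i$ leaves $\Phi$ unchanged for odd $i$. For even $i$, it raises $\Phi$ by at least $c_k\EX e^{-Q^*_{i-1}/s}$, by \eqref{eq:gain}. Summing over $i$, and removing the conditioning by Jensen's inequality, gives
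\[
c_k\sum_{\text{odd }i<\lfloor n/k\rfloor}\EX e^{-Q_i^*/s}\le\EX U/s+\log(2+2\EX D_n).
\]
The same holds for even $i$. The last group contributes at most $1$.
\end{IEEEproof}

\begin{proposition}\label{prop:finite}
$1\le\theta<\infty$.
\end{proposition}
\begin{IEEEproof}
Fano's inequality gives $C_T(\lambda)\le\theta(1-\lambda)$. Together with $C_T(\lambda)\ge\lambda\log(1/\lambda)$ \cite{AV}, this yields $\theta\ge1$.

Let $E_j=1$ if $j=1$ or $Y_j>S_j$, and $E_j=0$ otherwise. The string $E^n$ marks the starts of the busy periods. Let $N_m$ count the busy periods with at least $4^m$ packets. Each of these starts in a different group of size $k=4^m$, and that group has $Q^*_i=0$. By Lemma~\ref{lem:touch},
\[
\EX N_m\le K_0[2^{-m}\EX U+\log(2+2\EX D_n)].
\]
Give weight $8^{-(m+1)}$ to each length in $[4^m,4^{m+1})$. These weights sum to less than $1$, so $H(E^n)\le\log8\sum_{4^m\le n}\EX N_m$.

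Given $E_j=0$, the variable $Y_j$ has the law of $S$. Also $h(Y_j|E_j=1)\le\EX[Y_j|E_j=1]$. Using $h(Y^n)\le H(E^n)+\sum_jh(Y_j|E_j)$ in \eqref{eq:basic}, we obtain
\[
I(A^n;D^n)\le H(E^n)+(1-h(S))\EX N_0+\EX U\le K\,\EX U+K\log(2n)\log(2+2n+2\EX U).
\]
The right side is at most $(K+1)\EX U+O(\log^2n)$, uniformly over inputs.
\end{IEEEproof}

Periodic arrivals with spacing $1+u$ have mean queuing delay at most $\sigma^2/(2u)$ \cite{Kingman}, and carry no information. We now show that adding a constant to this delay buys almost all of the timing information.

\begin{proposition}\label{prop:saw}
For each $0<c<\theta$ there is $m$ with the following property. For every $0<u\le1/m$, there is a frame of $m$ packets and length $m(1+u)$ such that, in steady state,
\[
gI_0\ge cmu\qquad\text{and}\qquad\EX W_j\le\frac{\sigma^2}{2u}+2m+3\quad\text{for all }j.
\]
\end{proposition}
\begin{IEEEproof}
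Each frame begins with a batch and then lets the queue drain through a long run of blocks. In heavy traffic, few frames empty the queue. We show that those which do keep it lightly loaded for many blocks, so that almost all idle time is put to use.

Choose $c<c_1<\theta$ and $\epsilon>0$ with $(1-\epsilon)c_1>c$. By the definition of $\theta$, Lemma~\ref{lem:block} applies with $r\equiv c_1$ and with $c_1$ in place of $c$. It gives a block with $I_0\ge c_1\bar u$, where $\bar u=\tau-k+\EX R$ is the mean idle time during a clean block. Put $\lfloor m/\tau\rfloor$ copies at the end of the frame, and send the remaining packets at its start. The gap before the first block is at most $\tau+1$.

Consider the first block in the frame that begins with less than $\tau$ units of work in the system. Let $X$ count that block and all later blocks of the frame, with $X=0$ if there is no such block. Put $p=\PR(X\ge1)$. Earlier blocks contain no idle time, and the initial gap contains idle time only if $X\ge1$. Whether a block is counted is decided before it begins, and its idle time is at most what it would be if it were clean. The mean idle time per frame is $mu$, so
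\[
mu\le\bar u\,\EX X+(\tau+1)p .
\]

After $i$ counted blocks, the work in the system is at most $\max\big(\tau+\sum_{j\le i}(\Sigma_j-\tau),\,V_i\big)$. Here $\Sigma_j$ are the total service times of these blocks, and $V_i$ is the work they would leave in an initially empty queue. We have $\PR(V_i>0)\le\epsilon$. Since $\EX\Sigma_j<\tau$ and the variance is finite, the Hsu--Robbins theorem gives $\sum_{i\ge0}\PR\big(\tau+\sum_{j\le i}(\Sigma_j-\tau)>0\big)=K_1<\infty$. Thus
\[
g\ge(1-\epsilon)\EX X-K_1p .
\]

If $X\ge1$, some packet of the frame has $Q_j<\tau$. Apply Lemma~\ref{lem:touch} with the frames as groups, and let their number tend to infinity. Starting from an empty queue only lowers the $Q_j$, so we obtain $p\,e^{-\tau/\sqrt m}\le K_0mu/\sqrt m$. Combining the three bounds gives
\[
g\ge mu\big[(1-\epsilon)/\bar u-O(m^{-1/2})\big],
\]
uniformly in $u$. For large $m$, this yields $gI_0\ge cmu$.

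Finally, each arrival is within $m+1$ of the periodic schedule $(j-1)(1+u)$. The same then holds for each departure, and Kingman's bound gives the delay estimate.
\end{IEEEproof}

With Lemma~\ref{lem:code} and the bound $C_T(\lambda)\le\theta(1-\lambda)$, this shows that $\theta=\lim_{\lambda\uparrow1}C_T(\lambda)/(1-\lambda)$. In particular, $\theta=1$ for exponential service.

More generally, suppose that $S$ is a dead time $1-\sigma$ plus an exponential of mean $\sigma\le1$. Then $\theta=1/\sigma$. Indeed, maximum entropy applied to $Y_j-(1-\sigma)\ge0$ gives $I(A^n;D^n)\le\EX U/\sigma$. Conversely, adding $(j-1)(1-\sigma)$ to $A_j$ turns an input for the exponential server of mean $\sigma$ into an input with the same information and idle time.

\section{Large Packets}

\begin{theorem}\label{thm:large}
Under the assumptions of Sec.~\ref{sec:model}, if $L\ge\theta$, then
\[
\lim_{\kappa\to0}\frac{L-C(\kappa)}{\sqrt{\kappa\log(1/\kappa)}}=\sigma\sqrt{\gamma(L-\theta)} .
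\]
\end{theorem}

A bound on the mean delay is not enough for the converse. A packet can lose at most $L$ nats, so a schedule might gain by sacrificing a few packets to very long waits. The next lemma rules this out.

\begin{lemma}\label{lem:delay}
For each $\delta\in(0,1)$ there is $K$ with the following property. For all large $\beta$ there is $m$ such that every input satisfies
\[
\beta\,\EX U+\sum_{j=1}^n\EX\min(Q_j,K\sqrt\beta)\ge(1-\delta)\sigma\sqrt{2\beta}\,(n-m).
\]
\end{lemma}
\begin{IEEEproof}
We compare each packet with an earlier one, chosen from the service times alone. The schedule then cancels when we sum over packets.

Let $\mathsf B$ be a standard Brownian motion and let $a>\sigma/\sqrt2$. The maximum of $\sigma\mathsf B_t-at$ has mean $\sigma^2/(2a)$. It is attained at an almost surely unique time, of mean $\sigma^2/(2a^2)<1$. So $\sigma\mathsf B$ has mean $\sigma^2/a$ at that time. Put $X_j=\sum_{i<j}(S_i-1)$ and $t_0=\lfloor K_1\beta\rfloor$. For $j>t_0$, let $T_j$ be the least maximizer of $X_j-X_{j-t}-at/\sqrt\beta$ over $0\le t\le t_0$. The law of $(T_j,X_j-X_{j-T_j})$ does not depend on $j$. Take $a$ close to $\sigma/\sqrt2$ and then $K_1$ large. Donsker's theorem, with Doob's inequality for uniform integrability, gives for all large $\beta$
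\begin{equation}\label{eq:look}
\EX T_j\le\beta,\qquad\EX[X_j-X_{j-T_j}]\ge(1-\delta/2)\sigma\sqrt{2\beta}.
\end{equation}

Let $m=\lceil K_2^3\beta\rceil$ and $y=K_2^2\sqrt\beta$, where $K_2$ will be large. Split the packets into windows of $m$. Fix a window, condition on $A^n$ and on all earlier service times, and renumber its packets $1,\dots,m$. Shift time so that the preceding departure is at $0$. Put $b_j=A_j-(j-1)$ and
\[
Z_j=\max\Big(X_j,\ \max_{i\le j}(b_i+X_j-X_i)\Big),\qquad z_j=\max(0,b_1,\dots,b_j).
\]
Then $Q_j=Z_j-b_j$. The idle time $U'=Z_m-X_m$ of the window has $\EX U'\ge z_m$. Also $|Z_j-z_j|\le\Omega$, where $\Omega=\max_{i,j\le m}|X_i-X_j|$.

Clip the schedule by setting $b_j'=\max(b_j,z_j-y)$, which lies in $[-y,z_m]$. Let $\Delta=(\Omega-y)^+$. For $i\le j$,
\[
Z_i\ge b_i'-\Delta,\qquad Z_j\ge Z_i+X_j-X_i,\qquad Z_j-b_j'\le\min(Q_j,2y)+\Delta .
\]
Therefore $\min(Q_j,2y)\ge b_i'-b_j'+X_j-X_i-2\Delta$. Take $i=j-T_j$ and sum over $t_0<j\le m$. The $b_j'$ are deterministic, and for each fixed $t\le t_0$ the sum $\sum_j(b'_{j-t}-b'_j)$ telescopes to at least $-t(y+z_m)$. By \eqref{eq:look},
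\[
\beta\,\EX U'+\sum_{j\le m}\EX\min(Q_j,2y)\ge(m-t_0)(1-\delta/2)\sigma\sqrt{2\beta}-\beta y-2m\,\EX\Delta .
\]
Divide by $m\sqrt\beta$. We have $t_0/m\le K_1/K_2^3$ and $\beta y/(m\sqrt\beta)\le1/K_2$. As $\beta\to\infty$,
\[
\EX\Delta/\sqrt\beta\to K_2^{3/2}\,\EX\big(\sigma\,\mathrm{range}_{[0,1]}\mathsf B-\sqrt{K_2}\big)^+ ,
\]
which tends to $0$ as $K_2\to\infty$, by Gaussian tails. So for large $K_2$ and $\beta$, each window contributes at least $(1-\delta)\sigma\sqrt{2\beta}\,m$. Sum over the windows, and take $K=2K_2^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:large}]
Put $\eta=\frac12\gamma\kappa\log(1/\kappa)$. For waiting times $w$ of order $\eta^{-1/2}$, we have $\gamma\kappa\log(1/(\kappa w))\sim\eta$. Thus $\eta$ is the price of a unit of delay, and we must show that $L-C(\kappa)=(\sigma\sqrt{2(L-\theta)}+o(1))\sqrt\eta$.

\emph{Achievability.} Fix $0<c<\theta$. Use Proposition~\ref{prop:saw} with $u=\sigma\sqrt{\eta/(2(L-c))}$, and let $\bar w=\sigma^2/(2u)+2m+3$. Lemma~\ref{lem:code}, Lemma~\ref{lem:noise}(i) and Jensen's inequality give
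\[
L-C(\kappa)\le(L-c)u+\gamma\psi(\kappa\bar w)+K\kappa\bar w=(1+o(1))\,\sigma\sqrt{2\eta(L-c)} .
\]
Let $c\uparrow\theta$. Since $C(\kappa)\le L$, this also settles the case $L=\theta$.

\emph{Converse.} Fix $\theta<c<L$ and $\delta\in(0,1)$. Let $\beta=(L-c)/\eta$ and $w=K\sqrt\beta$, with $K$ from Lemma~\ref{lem:delay}. The sender might assign robust states to the packets that it expects to wait longest. We show that this gains little, because the waiting times have a short approximate description.

Split the packets into groups of $b=\lceil\delta\sqrt\beta\rceil$. Let $G_i=\lfloor\min_jW_j/b\rfloor$, the minimum being over group $i$. With $W_0=0$, we have $W_j-W_{j-1}\le S_j$, so the total variation of $(W_j)$ has mean at most $2n$. Likewise, with $G_0=0$, the upward steps of $G=(G_i)$ have total mean at most $2\lceil n/b\rceil$, so its total variation has mean at most $4\lceil n/b\rceil$. Coding an increment $x\in\mathbb Z$ with probability proportional to $e^{-|x|/4}$ bounds its entropy. These two variation bounds give
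\begin{equation}\label{eq:env}
\sum_j\EX|W_j-bG_{\lceil j/b\rceil}|\le3nb,\qquad H(G)\le4\lceil n/b\rceil .
\end{equation}

Given $(M,D^n)$, apply \eqref{eq:radius} with $t_j=\kappa\min(bG_{\lceil j/b\rceil},w)$. Average conditionally on $G$, and apply \eqref{eq:pinsker}. With $\epsilon=\sup_{t\le\kappa w}\|\Lambda_t\|$, this yields
\[
H(B^n|M,D^n)\ge\sum_j\EX\ell(t_j)-\zeta\sum_j[L-H(B_j|G)]-\frac{n\epsilon^2}{2\zeta}.
\]
By subadditivity, $\sum_j[L-H(B_j|G)]\le nL-H(B^n)+H(G)$. Also $H(B^n|D^n)\le H(B^n)\le nL$. Hence, for $\zeta\le1$,
\[
I(M;B^n|D^n)\le nL-\sum_j\EX\ell(t_j)+\zeta H(G)+\frac{n\epsilon^2}{2\zeta}.
\]
By Lemma~\ref{lem:noise}(ii), $\ell(t_j)\ge(1-o(1))\eta t_j/\kappa$ and $\epsilon^2=o(\sqrt\eta)$ as $\kappa\to0$. By \eqref{eq:env}, $H(G)=O(n\sqrt\eta)$ for fixed $\delta$ and $n\ge b$. Letting $\zeta\to0$ slowly with $\kappa$ makes the last two terms $n\cdot o(\sqrt\eta)$. So, for small $\kappa$,
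\[
I(M;B^n|D^n)\le nL-(1-\delta)\eta\sum_j\EX\min(Q_j,w)+O(\delta)\,n\sqrt\eta .
\]
Adding $I(A^n;D^n)\le c\,\EX U+o(n)$, we find that the numerator in \eqref{eq:fano} is at most
\[
L\,\EX D_n-(1-\delta)\eta\Big[\beta\,\EX U+\sum_j\EX\min(Q_j,w)\Big]+O(\delta)\,n\sqrt\eta+o(n).
\]
By Lemma~\ref{lem:delay}, the bracket is at least $\delta\beta\,\EX U+(1-\delta)^2\sigma\sqrt{2\beta}(n-m)$. For large $\beta$, this is at least $(1-\delta)^2\sigma\sqrt{2\beta}(\EX D_n-m)$. Letting $n\to\infty$ gives $L-C(\kappa)\ge(\sigma\sqrt{2(L-c)}-O(\delta))\sqrt\eta$. Finally, let $\kappa\to0$, $\delta\to0$ and $c\downarrow\theta$.
\end{IEEEproof}

For $L>\theta$, the scheme runs at an arrival rate $\lambda$ with $1-\lambda\sim\frac\sigma2\sqrt{\gamma\kappa\log(1/\kappa)/(L-\theta)}$. This is the counterpart of the sweet spot of \cite{CJM}. For comparison, consider Poisson arrivals that carry no information. Their mean delay is asymptotically $(1+\sigma^2)/(2u)$, so the achievability calculation gives $(1+\sigma^2)L$ in place of $\sigma^2(L-\theta)$. For qutrits and exponential service, that loss is about $4.7$ times the optimal one.

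\section{Small Packets}

\begin{theorem}\label{thm:small}
Under the assumptions of Sec.~\ref{sec:model}, if $L<\theta$, then $C(0)>L$ and $C(0)-C(\kappa)=\Theta(\kappa\log(1/\kappa))$ as $\kappa\to0$.
\end{theorem}

The optimal inputs at $\kappa=0$ are unknown for a general service law. We show that, whatever they are, their waiting times are short.

\begin{lemma}\label{lem:tight}
If $L<\theta$, there is $K$ with the following property. Every sequence of inputs with $n\to\infty$ and $J_L/\EX D_n\to C(0)$ satisfies
\[
\limsup_n\frac1n\sum_j\EX\min(W_j,w)\le K\quad\text{for every }w>0 .
\]
\end{lemma}
\begin{IEEEproof}
We show that a long stretch of dense arrivals wastes time in proportion to its length, and that the rest of the input cannot make up the loss.

Let $c=C(0)$, $\alpha=c-L>0$ and $\delta=\alpha/(4(\theta+1))$. Feed the same arrivals to a \emph{shadow queue} with constant service time $1+\delta$ and departure times $\hat D_j$. Its busy periods are functions of the input alone. Comparing the two recursions gives
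\begin{equation}\label{eq:shadow}
D_j\le\hat D_j+\Xi_j,\qquad\Xi_j=\max_{0\le t\le j}\ \sum_{j-t<i\le j}(S_i-1-\delta).
\end{equation}
Each $\Xi_j$ is stochastically dominated by the all-time maximum $\Xi$ of this random walk, and $\EX\Xi\le\sigma^2/(2\delta)$ \cite{Kingman}. So $q(x)=\PR(\Xi>x)+e^{-x}$ is integrable on $[0,\infty)$.

Define the \emph{surplus} of an interval $P$ of packets as
\[
\Gamma(P)=h\big((Y_j)_{j\in P}\big)+|P|\,(L-h(S))-c\sum_{j\in P}\EX Y_j .
\]
It is subadditive under splitting $P$. If $P$ begins at $i+1$, then $\Gamma(P)$ equals $J_L-c\,\EX D_{|P|}$ for an empty queue with the input $((A_j-D_i)^+)_{j\in P}$.

\emph{Step 1: busy periods are wasteful.} Suppose that $P=\{i,\dots,i+k-1\}$ is almost surely a shadow busy period. Then $A_j\le A_i+(1+\delta)(j-i)$ on $P$. By Doob's inequality, the real idle time within $P\setminus\{i\}$ has mean at most $\delta k+2\sigma\sqrt k$. By the definition of $\theta$,
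\begin{equation}\label{eq:waste}
\Gamma(P\setminus\{i\})\le(\theta+1)(\delta k+2\sigma\sqrt k)+o(k)-\alpha(k-1)\le K-\alpha k/2 .
\end{equation}
A single packet has $\Gamma(\{i\})\le\log(e\EX Y_i)+L-h(S)-c\,\EX Y_i\le K$. So $\Gamma(P)\le K-\alpha k/2$ as well.

\emph{Step 2: no interval has a large surplus.} We claim that for every input, every $P$ and every $x\ge1$,
\begin{equation}\label{eq:surplus}
\Gamma(P)\le K\,(x+|P|\,q(x)).
\end{equation}
We may take $P=\{1,\dots,k\}$ and $\Gamma(P)\ge0$, so that $\EX D_k=O(k)$. Let $i$ be the first packet of the last shadow busy period, and let $t=\lceil A_i\rceil$. The pair $(i,t)$ has entropy $O(\log(1+k))$, and $\log(1+k)\le x+ke^{-x}$. So it suffices to treat inputs for which $(i,t)$ is constant, again with $\Gamma(P)\ge0$.

Let $J$ be the value of $J_L$ for the first $i-1$ packets. By \eqref{eq:basic}, $J=O(k)$. Split $P$ into these packets, packet $i$, and the rest. Since $\EX D_i\ge t$, \eqref{eq:waste} gives
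\[
\Gamma(P)\le J-ct+O(\log(1+k)).
\]
If $i=1$, we are done. Otherwise, use the first $i-1$ packets as a block of duration $t+x$. The shadow queue finishes each copy within time $t$. By \eqref{eq:shadow}, each copy is clean with probability at least $1-\PR(\Xi>x)$. Lemma~\ref{lem:code} at $\kappa=0$ then gives $c(t+x)\ge(1-\PR(\Xi>x))J$. Hence $J-ct\le cx+\PR(\Xi>x)J$, which proves \eqref{eq:surplus}.

\emph{Step 3: long busy periods are rare.} The inputs in the lemma have total surplus at least $-o(n)$. Mark the shadow busy periods with at least $y$ packets. Let $fn$ be the mean number of marked packets, and let $pn\le fn/y$ be the mean number of marked periods. The marks are described by two binary strings, each with $pn$ ones on average. Their entropy is therefore at most $2n(px+e^{-x})$, for any $x\ge1$.

Condition on the marks. Apply Step 1 to the marked periods, and \eqref{eq:surplus} to the intervals between them. For fixed $x$ and $y$, this gives
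\[
\alpha f/2\le K_1(px+q(x))+o(1),
\]
where $K_1$ does not depend on $x$ or $y$. Choosing $y=4K_1x/\alpha$ yields $f\le4K_1q(x)/\alpha+o(1)$. If packet $j$ lies in a shadow busy period of $k$ packets, then $W_j\le(1+\delta)k+\Xi_j$. Integrate the bound on $f$ over $4K_1/\alpha\le y\le w$, using the reverse Fatou lemma. Since $q$ is integrable, the result is bounded independently of $w$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:small}]
Since $r_\kappa\ge0$, Lemma~\ref{lem:noise}(i) gives $L-r_\kappa(w)\le K\psi(\kappa\min(w,1/\kappa))$. Proposition~\ref{prop:cap}, Lemma~\ref{lem:tight} and Jensen's inequality then give $C(\kappa)\ge C(0)-K\psi(K\kappa)$.

For the converse, we count only the noise during service. Apply \eqref{eq:radius} with $t_j=\kappa\mathbf 1(S_j\ge1)$, and let $p=\PR(S\ge1)>0$. The state of packet $j$ on entering service is independent of $S_j$, and it differs from the output state $\omega_j$ by $O(\kappa S_j)$. Thus $\EX[\mathbf 1(S_j\ge1)\omega_j]=p\,\EX\omega_j+O(\kappa)$. Use \eqref{eq:pinsker} with $\zeta=1$, together with $H(B^n|D^n)\le\sum_jH(\EX\omega_j)$. We obtain
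\[
I(M;B^n|D^n)\le nL-n\big[p\,\ell(\kappa)-\|\Lambda_\kappa\|^2/2-O(\kappa)\big]=nL-n(p\gamma+o(1))\kappa\log(1/\kappa).
\]
For small $\kappa$ we have $C(\kappa)>L$, and reliable codes of rate above $L$ have $\EX D_n\le Kn$ by \eqref{eq:basic}. So \eqref{eq:fano} gives $C(\kappa)\le C(0)-\kappa\log(1/\kappa)/K$.
\end{IEEEproof}

The basic example of \cite{CJM}, single qubits at an exponential server, lies in this regime because $\log2<1$. For unital noise we can identify the constant.

\begin{theorem}\label{thm:qubit}
In the setting of Sec.~\ref{sec:model}, let the service be exponential, $d=2$ and $\mathcal G(\Id)=0$. Then, as $\kappa\to0$,
\[
C(\kappa)=\frac2e-(1+o(1))\,\frac{2\gamma}{e-2}\,\kappa\log\frac1\kappa .
\]
\end{theorem}
\begin{IEEEproof}
We show that near-optimal codes have nearly Poisson departures, and that this forces the delay of an $\mathsf M/\mathsf M/1$ queue. Let $\lambda=2/e$, so that $\lambda/(1-\lambda)=2/(e-2)$. Let $\Delta_n$ be the relative entropy of $Y^n$ with respect to i.i.d.\ exponentials of rate $\lambda$. Since $L-h(S)=\log\lambda$,
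\begin{equation}\label{eq:id}
J_L=\lambda\,\EX D_n-\Delta_n .
\end{equation}
Take Poisson arrivals of rate $\lambda$. The stationary queue has Poisson departures \cite{Burke}, and it is empty with probability $1-\lambda$. Starting empty therefore gives $\Delta_n\le-\log(1-\lambda)$. Also $\EX D_n\ge n/\lambda$ and $\EX W_j\le1/(1-\lambda)$. Proposition~\ref{prop:cap} and Lemma~\ref{lem:noise}(i) give the lower bound on $C(\kappa)$.

For unital qubit noise, $\bar\omega_t=\Id/2$, so $\Lambda_t=0$. For each $\kappa$, take a code with $n\ge1/\kappa$ for which the ratio in \eqref{eq:fano} is at least $C(\kappa)-\kappa$. For fixed $w$ and small $\kappa$, \eqref{eq:radius} and \eqref{eq:id} give
\begin{equation}\label{eq:near}
\Delta_n+\sum_j\EX\,\ell(\kappa\min(W_j,w))\le(\lambda-C(\kappa)+\kappa)\,\EX D_n .
\end{equation}
So $\Delta_n/\EX D_n\to0$ as $\kappa\to0$. By \eqref{eq:basic}, $\Delta_n\ge n(y-1-\log y)$, where $y=\lambda\EX D_n/n$. Hence $y\to1$ and $\Delta_n/n\to0$.

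Fix $k\ge1$ and $x>0$. By superadditivity of relative entropy and Pinsker's inequality, the average over $j$ of $\PR(Y_{j+1},\dots,Y_{j+k}\le x)$ tends to $(1-e^{-\lambda x})^k$. This event implies the two independent events $\{D_j\ge A_{j+k}-kx\}$ and $\{S_{j+1},\dots,S_{j+k}\le x\}$. Since $S_j$ is exponential, $\PR(D_j>A_{j+k})\ge e^{-kx}\PR(D_j\ge A_{j+k}-kx)$. Letting $\kappa\to0$ and then $x\to0$, we find
\[
\liminf_{\kappa\to0}\frac1n\sum_{j\le n-k}\PR(D_j>A_{j+k})\ge\lambda^k .
\]
This also holds for $k=0$. Given $D_{j-k}>A_j$, the service that packet $j-k$ receives after time $A_j$ is exponential with mean $1$. For different $k$, these are disjoint parts of $W_j$. So for every integer $N\ge1$,
\[
\liminf_{\kappa\to0}\frac1n\sum_j\EX\min(W_j,N^2)\ge(1-e^{-N})\sum_{k=0}^{N-1}\lambda^k .
\]
Insert this in \eqref{eq:near} with $w=N^2$, use Lemma~\ref{lem:noise}(ii), and let $N\to\infty$.
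\end{IEEEproof}

The noiseless value $2/e$ nats, due to \cite{AV}, is about $1.06$ bits per service time. Thus, once timing may be used, an exponential server delivers more than $\mu$ bits per second with weakly decohering qubits. With qutrits, by Theorem~\ref{thm:large}, it falls short of $\mu\log_23$.

\section{Erasure Channels}

Suppose now that packet $j$ is replaced by a flag, orthogonal to the input space, with probability $1-e^{-\kappa W_j}$. This is the main model of \cite{CJM}. Here the sender can also signal through the pattern of erasures, by making some packets wait.

\begin{theorem}\label{thm:erasure}
For erasure noise, a service law as in Sec.~\ref{sec:model}, and $L>\theta$, as $\kappa\to0$,
\[
\sigma\sqrt{2L(L-\theta)}-7-o(1)\le\frac{L-C(\kappa)}{\sqrt\kappa}\le\sigma\sqrt{2L(L-\theta)}+o(1).
\]
\end{theorem}
\begin{IEEEproof}
We follow the proof of Theorem~\ref{thm:large} with $\eta=L\kappa$. An orthonormal ensemble has $r_\kappa(w)=Le^{-\kappa w}\ge L-\eta w$, which gives the upper bound.

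Let $E^n$ be the erasure pattern, and let $w$ be of order $\eta^{-1/2}$. Counting dimensions gives
\[
I(M;B^n|D^n,E^n)\le L\sum_j\EX e^{-\kappa W_j}\le nL-(1-o(1))\eta\sum_j\EX\min(Q_j,w).
\]
To bound $I(M;E^n|D^n)$, use groups of $b=\lceil\kappa^{-1/2}\rceil$ packets and the upper envelope $G_i=\lceil\max_jW_j/b\rceil$. It satisfies \eqref{eq:env} by the same argument. An erasure is the event that a Poisson variable of mean $\kappa W_j$ is positive. The relative entropy of a Poisson law of mean $x$ with respect to one of mean $y\ge x$ is at most $y-x$. Comparing with the means $\kappa bG_{\lceil j/b\rceil}$ gives
\[
I(M;E^n|D^n)\le H(G)+3\kappa nb\le(7+o(1))\,n\sqrt\kappa .
\]
Lemma~\ref{lem:delay} now completes the converse as before.
\end{IEEEproof}

For a fixed service law, the ratio of the two bounds tends to $1$ as the packet size grows.

\section{Concluding Remarks and Future Work}

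We have found the cost of weak decoherence in a FIFO queue whose sender controls both the states and the arrival times, exactly to leading order above the threshold and up to constants below it. The results sharpen the advice of \cite{CJM} to reduce service jitter. For a server with a dead time and exponential jitter $\sigma$, the threshold is $\sigma\log d=1$. Above it, the loss is asymptotically $\sqrt{\gamma\sigma(\sigma\log d-1)\kappa\log(1/\kappa)}$. Reducing the jitter below $1/\log d$ removes the square-root loss altogether.

Several questions remain open. At $L=\theta$, we have shown only that the loss is $o(\sqrt{\kappa\log(1/\kappa)})$. Below the threshold, we have the exact constant only in the setting of Theorem~\ref{thm:qubit}. For non-unital noise, matching robust states to long waits may change it. For erasures, closing the gap in Theorem~\ref{thm:erasure} requires the exact value of signalling through the erasure pattern. Finally, it would be useful to compute $\theta$ for further service laws.

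\end{document}
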